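# The Trade-off between Passes and Samples for $\ell_p$ Subspace Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^d$, the $\ell_p$ subspace approximation problem asks for a $k$-dimensional subspace that minimizes the $\ell_p$ norm of their distances to it. For $p>2$, the known one-pass algorithms keep about $k^{p/2}$ points, whereas adaptive sampling makes $k$ or more passes. We determine what lies between these extremes. Up to polylogarithmic factors, the best approximation ratio achievable with $T$ passes and $s\ge k$ sampled points is
$$1+\frac{\sqrt k}{s^{1/p}\,T^{3/2-1/p}}.$$
In particular, for fixed $p$, a constant-factor approximation from $\tilde O(k)$ samples takes $\tilde\Theta(k^{(p-2)/(3p-2)})$ passes. The lower bound extends to arbitrary streaming algorithms, with a loss of a factor $T$ in the memory. For $p=\infty$ this loss is immaterial, and the optimal ratio with polynomial memory is $\tilde\Theta(1+\sqrt k/T^{3/2})$.

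## 1 Introduction

Let $\mathcal X=\{x_i\}_{i=1}^n\subseteq\mathbb R^d$ and $1\le k<d$. In $\ell_p$ subspace approximation we seek a $k$-dimensional linear subspace $V$ that minimizes
$$\mathrm{cost}_p(V)=\Big(\sum_{i=1}^n d(x_i,V)^p\Big)^{1/p}.$$
For $p=\infty$ the cost is the largest distance. We write $\mathrm{OPT}$ for the minimum, and call $V$ an $\alpha$-approximation if its cost is at most $\alpha\cdot\mathrm{OPT}$.

On large inputs, the main resources are the number of passes and the number of points kept. Adaptive sampling picks points according to their distance from the span of earlier picks, and spends a pass on each round [11]. Deshpande and Pratap [8] asked how far the number of passes can be reduced. They simulate many rounds from one sample, drawn relative to a *pivot* subset. For $p>2$, their pivot still takes $k$ passes to find. Later work achieves one pass by keeping $\tilde O(k^{p/2})$ points [23].

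This leaves a wide range open. Do two passes, or $\log k$ passes, bring the number of points down to $\tilde O(k)$? If they do not, are $k$ passes needed? We show that both answers are no, and we find the whole trade-off.

### 1.1 Our results

The notation $\tilde O$ hides factors polylogarithmic in $n$, $d$ and the aspect ratio. Section 3 defines the models.

- **Algorithm (Theorem 8).** For $2<p<\infty$, $\alpha\ge1$ and $T\ge 1$, we find an $O(p^{3/2}\alpha)$-approximation in $\tilde O(T)$ passes from
$$\tilde O(k)+O\Big(\frac{k^{p/2}}{\alpha^p\,T^{(3p-2)/2}}\Big)$$
samples. The output has dimension exactly $k$.

- **Lower bound (Theorem 11).** The exponents of $k$, $\alpha$ and $T$ are all optimal. For example, with $p=4$ and $\tilde O(k)$ samples, $\tilde\Theta(k^{1/5})$ passes are necessary and sufficient for a constant factor.

- **Arbitrary streaming algorithms.** For fixed $p>2$, a constant-factor approximation in $k^{o(1)}$ passes needs $k^{p/2-o(1)}$ bits of memory. For $p=\infty$, a polylogarithmic approximation with polynomial memory takes $\tilde\Theta(k^{1/3})$ passes.

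For finite $p$, the bounds match for the number of samples. They determine the memory of an arbitrary streaming algorithm only up to a factor $\tilde O(T)$ times the bit length of a point. The algorithm solves convex programs exactly, and we do not analyze its running time in finite precision.

## 2 Previous work

### 2.1 Subset selection

Deshpande and Varadarajan [11] use $\tilde O(k)$ rounds of adaptive sampling to select a subset whose span contains a $(1+\epsilon)$-approximation. Deshpande and Pratap reduce the number of passes by MCMC sampling [8], and obtain one pass with additive error [9]. Such a subset does not identify the good subspace inside its span. Our lower bound isolates this second task, because it holds for $d=k+1$, where any spanning set solves the first.

### 2.2 Coresets and one-pass algorithms

For $p>2$, Woodruff and Yasuda [23] construct strong coresets of size $\tilde O(k^{p/2}\epsilon^{-p})$, both offline and online. Lin, Mirrokni and Woodruff [16] improve the size to $\tilde O(k^{p/2}\epsilon^{-2})$. Li, Wang and Woodruff [15] use nearly orthogonal vectors to show that a summary answering all queries needs size about $k^{p/2}$. For $p=\infty$, Esfandiari et al. [12] obtain an $\tilde O(\sqrt k)$-approximation in one pass. These bounds agree with our formula at $T=1$. We know of no earlier lower bound for the problem that allows polynomially many passes.

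Our first pass is a ridge version of online Lewis weight sampling [5, 22]. The relaxation and its rounding are due to Varadarajan et al. [21] and Deshpande, Tulsiani and Vishnoi [10].

### 2.3 Regression and pointer chasing

Christiano et al. [4] combined multiplicative weights with width reduction. For $\ell_p$ regression, this idea gives the exponent $(p-2)/(3p-2)$ in the iteration bound of Adil et al. [1]. Jambulapati, Liu and Sidford [14] obtain the same exponent in terms of the dimension. Our algorithm follows this line, but faces two further problems. First, these methods use convexity to combine iterates, and an average of projections need not be close to a projection of the right rank. Second, all rounds must share one sample budget.

Chains of hidden vectors underlie oracle lower bounds in convex optimization [3, 18]. We obtain such a chain from pointer chasing. For a path of length $D$ on $N$ vertices, the standard communication lower bounds are of order $N/D$ or smaller [17, 19], which would lose a factor $T$. We prove an $\Omega(N)$ bound for permutations when the number of messages is a small fraction of $D$. The proof uses the density-restoring partitions of [13], which were applied to pointer chasing in [17]. Dense distributions on permutations appear in [6].

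## 3 Background

**Model.** The points arrive in the same order in every pass. We are given $\Delta\ge1$ such that $\|x_i\|\le\Delta$ and $\mathrm{OPT}\ge1$, and we put $L=1+\ln(nd\Delta)$. Computation between arrivals is unrestricted, and the output is computed from the final memory. Algorithms must succeed with probability at least $2/3$.

A *streaming algorithm* with $b$ bits retains at most $b$ bits between arrivals. A *sampling algorithm* with $s$ samples retains $O(L^2)$ bits and an append-only list of at most $s$ entries. Each entry is an input point with a label of $O(L)$ bits.

**Relaxation.** The projection onto $V^\perp$ belongs to
$$\mathcal Z=\{Z: 0\preceq Z\preceq I,\ \operatorname{tr}Z=d-k\}.$$
For $Z\in\mathcal Z$, define the residuals and the entropy by
$$r_i(Z)=\|Z^{1/2}x_i\|,\qquad H(Z)=-\operatorname{tr}\big(Z\ln Z+(I-Z)\ln(I-Z)\big).$$
The function $H$ is concave and takes values in $[0,d]$.

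**Matrix entropy.** Let $\mathrm{KL}(Y\|M)=\operatorname{tr}(Y\ln Y-Y\ln M-Y+M)$. Expanding in the two eigenbases and using $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives $\mathrm{KL}(Y\|M)\ge\|Y^{1/2}-M^{1/2}\|_F^2$. Hence, for $Y,Y'\succeq0$ with midpoint $M$,
$$\operatorname{tr}(Y\ln Y+Y'\ln Y'-2M\ln M)=\mathrm{KL}(Y\|M)+\mathrm{KL}(Y'\|M)\ge\tfrac12\|Y^{1/2}-Y'^{1/2}\|_F^2.\tag{1}$$

**Proposition 1 (after Tropp [20]).** *Let $M_1,M_2,\dots$ be an adapted sequence of $d\times d$ matrices with $0\preceq M_j\preceq I$, and let $\bar M_j$ be their conditional means given the past. With probability at least $1-2de^{-y}$, all partial sums satisfy*
$$\sum M_j\preceq2\sum\bar M_j+yI,\qquad \sum\bar M_j\preceq2\sum M_j+2yI.$$

*Proof.* Tropp shows that $\operatorname{tr}\exp\sum_j(X_j-\ln\mathbb E_{j-1}e^{X_j})$ is a supermartingale for bounded adapted symmetric $X_j$. Take $X_j=\pm M_j$. We have $\ln\mathbb E_{j-1}e^{M_j}\preceq(e-1)\bar M_j$ and $\ln\mathbb E_{j-1}e^{-M_j}\preceq-(1-1/e)\bar M_j$, so Ville's inequality gives the claim. ∎

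## 4 Subspace approximation in fewer passes by sampling and averaging

Fix $2<p<\infty$ and $1\le\alpha,T\le k$. Until Theorem 8, assume that the points have been scaled down so that $1/2<\mathrm{OPT}\le1$. Let $P$ be the projection onto the orthogonal complement of an optimal subspace. Zero points are ignored. Set
$$\lambda=\frac1{kL},\quad K=\frac6\lambda,\quad \eta=\frac1{50L},\quad m=\lceil C_1L^3\rceil T,\quad \Lambda=\frac{\alpha m}{\sqrt L},\quad \beta=C_2L^2,\quad G=C_3p\alpha m.$$
The absolute constants $C_0,C_1,C_2,C_3$ are chosen sufficiently large, in this order. The constant $C_0$ appears below.

**The current solution.** The first pass builds a pivot matrix $B\succeq\lambda I$. Given $B$, define
$$\nu_i=\|B^{-1/2}x_i\|,\quad v_i=B^{-1/2}x_i/\nu_i,\quad Y(Z)=B^{1/2}ZB^{1/2},\quad \rho_i(Z)=r_i(Z)/\nu_i.$$
Thus $v_i$ is a unit vector and $\rho_i(Z)^2=v_i^\top Y(Z)v_i$. Our regularizer is
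$$R(Z)=\mathrm{KL}(Y(Z)\|\lambda I)+\ln\frac{1+d}{1+H(Z)}.$$
Both terms are nonnegative and convex, and the first is strictly convex.

The algorithm maintains a growing multiset $S$ of indices and a shrinking closed convex set $\mathcal C\subseteq\mathcal Z$. The *current solution* $Z$ is always the minimizer over $\mathcal C$ of
$$J(Z)=R(Z)+\sum_{i\in S}\rho_i(Z)^2.$$
We call the minimum $\mathrm{val}$. It never decreases.

**Tickets.** By *trials of total mean $\mu$* we mean $\lceil\mu\rceil$ independent trials, each succeeding with probability $\mu/\lceil\mu\rceil$. A *level* is a number $\gamma=2^j$ with $j$ an integer and $|j|\le C_0L$. The *tickets* of point $i$ at level $\gamma$ are trials of total mean
$$\mu_{i,\gamma}=\nu_i^p\gamma^{p-2}/\Lambda^p.$$
A ticket is *live* if its trial succeeds, and *violated* if $\rho_i(Z)\ge3\gamma$. It is *low* if $\gamma\le m^{-1/2}$, and *high* otherwise. To *use* it is to add a copy of $i$ to $S$. Tickets are ordered by stream position, with ties broken in a fixed way.

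> **Algorithm 1.**
>
> **Pivot (one pass).** Start with $B=\lambda I$. For each point $x$, let $\ell=x^\top B^{-1}x$ and $\pi=K(\ell/K)^{p/2}$. While $\pi\ge1$, add $xx^\top/\ell$ to $B$ and recompute $\ell$ and $\pi$. Then add $xx^\top/\ell$ with probability $\pi$.
>
> **Pool (one pass).** Draw all low tickets and store the live ones.
>
> Set $S=\emptyset$ and $\mathcal C=\mathcal Z$, and repeat the following *round*.
>
> 1. While some unused live low ticket is violated, use the first such ticket.
> 2. (One pass.) Draw fresh high tickets. If one is live and violated, use the first such ticket and go to the next round.
> 3. Open a new *epoch*, with $g=0\in\mathbb R^n$ and $E=\emptyset$, if none is open or if $\mathrm{val}$ has risen by more than $\eta$ since the current epoch opened. *Record* $Z$, and set $g^-\leftarrow g$ and $g\leftarrow g+r(Z)$. If the epoch now has $m$ records $Z_1,\dots,Z_m$, return $W=\frac1m\sum_tZ_t^{1/2}$.
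> 4. (One pass.) For each $i$, run trials of total mean $\beta\nu_i^2\big((g_i/G)^{p-2}-(g_i^-/G)^{p-2}\big)$, and add a copy of $i$ to the multiset $E$ for each success. Intersect $\mathcal C$ with $\{Z:\sum_{i\in E}\rho_i(Z)^2\le3\beta\}$.

This is a sampling algorithm. It lists each sampled point with its role, level and round number. The list and a round counter determine $B$ and all past solutions, so $\nu_i$ and $g_i$ can be recomputed when $x_i$ arrives.

The analysis has three parts. The tickets keep the largest residuals over all records at norm $O(\alpha m)$. Step 4 prevents the same points from being badly fitted again and again, so the *sum* of $m$ residual vectors has norm only $O(p\alpha m)$. The entropy keeps the solutions of an epoch aligned, so their average can be rounded to dimension $k$.

### 4.1 The pivot

**Lemma 2.** *Write $B=\lambda I+A$. With probability at least $0.96$, the first pass makes $O(kL)$ additions, and*
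$$\operatorname{tr}(AP)=O(1),\qquad\|\nu\|_p^2=O(kL),\qquad\operatorname{tr}A=O(n\Delta^2).$$
*In that case $R(P)=O(L)$, and $\rho_i(P)=O(1)$ for all $i$.*

*Proof.* Let $N$ be the number of additions. Each addition doubles $\det B$ and halves $\ell$.

The while loop runs only when $\ell\ge K^{1-2/p}$. It therefore gives $xx^\top$ a total weight of at most $2(1/K)^{1-2/p}$. The final trial gives it expected weight $\pi/\ell=(\pi/K)^{1-2/p}$. Hence $\mathbb E\operatorname{tr}A\le3n\Delta^2$. Young's inequality $r^2z^{1-2/p}\le r^p+z$ gives
$$\mathbb E\operatorname{tr}(AP)\le3\sum_ir_i(P)^p+\frac{2\,\mathbb EN}K\le3+\frac{2\,\mathbb EN}K.$$
Apply Hadamard's inequality in an eigenbasis of $P$ to get
$$N\ln2=\ln\det(I+A/\lambda)\le k\ln(1+L\operatorname{tr}A)+\operatorname{tr}(AP)/\lambda.$$
Taking expectations yields $(\ln2-1/3)\,\mathbb EN=O(kL)$. Consequently $\mathbb E\operatorname{tr}(AP)=O(1)$.

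Since $B$ only grows, $\nu_i^p\le K^{p/2-1}\pi_i$, where $\pi_i$ is the probability in the final trial for $x_i$. Thus $\mathbb E\|\nu\|_p^p\le K^{p/2-1}\mathbb EN=O(K^{p/2})$. Four applications of Markov's inequality prove the first claim.

The matrix $Y(P)$ has $k$ zero eigenvalues. Its other eigenvalues are $\lambda+a_j$, where $a_j\ge0$ and $\sum_j a_j=\operatorname{tr}(AP)$. So $\rho_i(P)^2\le\|Y(P)\|=O(1)$, and
$$\mathrm{KL}(Y(P)\|\lambda I)\le k\lambda+\sum_ja_j\ln(1+a_j/\lambda)=O(L).$$
The second term of $R(P)$ is $\ln(1+d)$. ∎

From now on we fix a pivot with these properties.

### 4.2 Averaging the solutions of an epoch

**Lemma 3.** *Let $Z$ and $Z'$ be the current solutions at an earlier and a later time, and let $\Gamma$ be the increase in $\mathrm{val}$.*

*(a) If the only change is the addition of one copy of $i$ to $S$, then $\Gamma\ge\rho_i(Z)^2/3$.*

*(b) If $\Gamma\le1$, then $\|Z^{1/2}-Z'^{1/2}\|_F^2\le4\Gamma\,(1+\max\{H(Z),H(Z')\})$.*

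*Proof.* Let $J$ be the earlier objective, and put $M=(Z+Z')/2$ and $\bar H=(H(Z)+H(Z'))/2$. Applying (1) to $Z,Z'$ and to $I-Z,I-Z'$ gives
$$H(M)\ge\bar H+\tfrac14\|Z^{1/2}-Z'^{1/2}\|_F^2.$$
The midpoint is feasible at the earlier time, so $J(M)\ge J(Z)$. By (1) and the concavity of the logarithm,
$$\begin{aligned}J(Z')-J(Z)&\ge J(Z)+J(Z')-2J(M)\\&\ge\tfrac12\|Y(Z)^{1/2}-Y(Z')^{1/2}\|_F^2+2\ln\Big(1+\frac{\|Z^{1/2}-Z'^{1/2}\|_F^2}{4(1+\bar H)}\Big).\end{aligned}$$
The left side is at most $\Gamma$. Since $e^{\Gamma/2}-1\le\Gamma$ for $\Gamma\le1$, this proves (b).

In case (a), we have $\Gamma=\rho_i(Z')^2+J(Z')-J(Z)$. As $\rho_i(Z)=\|Y(Z)^{1/2}v_i\|$, it follows that
$$\Gamma\ge\rho_i(Z')^2+\tfrac12(\rho_i(Z)-\rho_i(Z'))^2\ge\rho_i(Z)^2/3.\qquad∎$$

Averaging square roots loses some trace. The next lemma shows that scaling by a constant recovers all of it.

**Lemma 4.** *Suppose that Algorithm 1 returns $W$. Let $\bar Z$ be obtained from $2W^2$ by capping its eigenvalues at $1$. Then $\operatorname{tr}\bar Z\ge d-k$.*

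*Proof.* Let $Z_*$ have the largest entropy among $Z_1,\dots,Z_m$, and put $\delta=4\eta(1+H(Z_*))$. By Lemma 3(b), $\|Z_t^{1/2}-Z_*^{1/2}\|_F^2\le\delta$ for every $t$. Hence $\|W-Z_*^{1/2}\|_F^2\le\delta$, and
$$\operatorname{tr}W^2=d-k-\frac1m\sum_t\|Z_t^{1/2}-W\|_F^2\ge d-k-\delta.$$

Let $a_j$ and $b_j$ be the eigenvalues of $W^2$ and $Z_*$, in decreasing order. They lie in $[0,1]$. Let $h$ be the number of $a_j\ge1/2$, and put $f=\sum_{j>h}a_j$. Then
$$\operatorname{tr}\bar Z=h+2f,\qquad h+f\ge d-k-\delta.$$

Suppose that $h+2f<d-k$. Then $f<\delta$ and $1\le d-k-h<2\delta$. The Hoffman–Wielandt inequality [2] gives $\sum_j(\sqrt{a_j}-\sqrt{b_j})^2\le\delta$. Therefore
$$\sum_{j>h}b_j\le2f+2\delta\le4\delta,\qquad\sum_{j\le h}(1-b_j)=h-(d-k)+\sum_{j>h}b_j\le4\delta.$$
The binary entropy of $z$, which is also that of $1-z$, is at most $z\ln(e/z)\le z\ln d+1/d$. So $1+H(Z_*)\le2+8\delta L<12\delta L$. This gives $\delta<48\eta L\delta<\delta$, a contradiction. ∎

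**Lemma 5 (rounding, as in [10, 21]).** *From $W$ one can draw a $k$-dimensional subspace $V$ such that $\mathbb E\,d(x,V)^p\le(4p)^{p/2}\|Wx\|^p$ for every $x$.*

*Proof.* Let $\bar Z$ have eigenvalues $z_j$ and orthonormal eigenvectors $u_j$. Make each $z_j\ge1/2$ a group of its own. Group the rest greedily into sums in $[1/2,1]$, leaving a remainder below $1/2$. By Lemma 4 there are at least $d-k$ groups.

For each of $d-k$ groups, form $y=\sum_j\pm\sqrt{z_j}\,u_j$ with independent random signs. These vectors are orthogonal, and $\|y\|^2\ge1/2$. Let $V$ be their orthogonal complement, so that $d(x,V)^2\le2\sum_y\langle x,y\rangle^2$. The inequalities of Minkowski and Khintchine give
$$(\mathbb E\,d(x,V)^p)^{2/p}\le2p\,x^\top\bar Zx\le4p\|Wx\|^2.\qquad∎$$

### 4.3 Error over multiple rounds of sampling

For the analysis, define the *stopped run*. It follows Algorithm 1, but halts as soon as one of the following occurs:

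1. Step 4 removes $P$ from $\mathcal C$.
2. A record makes $\|g\|_p>G$.
3. It completes $\lfloor\Lambda^2\rfloor$ rounds.

Let $\bar r_i$ be the maximum of $r_i(Z)$ over all records of the stopped run.

**Lemma 6.** *With probability at least $0.98$, we have $\mathrm{val}=O(L)$ as long as $P\in\mathcal C$, and $\|\bar r\|_p=O(\alpha m)$. The constants do not depend on $C_1,C_2,C_3$.*

*Proof.* Define two sums over the used tickets,
$$U=\sum\gamma^2,\qquad\Xi=\sum\rho_i(P)^p/\gamma^{p-2}.$$
Imagine that the high tickets of all $\lfloor\Lambda^2\rfloor$ rounds are drawn in advance. Bounding $\Xi$ by the sum over all live tickets gives
$$\mathbb E\,\Xi\le O(L)\,(1+\Lambda^2)\,\Lambda^{-p}\sum_ir_i(P)^p=O(L).$$
By Lemma 3(a), using a ticket raises $\mathrm{val}$ by at least $3\gamma^2$. Also $\rho^2\le\gamma^2+\rho^p/\gamma^{p-2}$ for every $\rho\ge0$. So at the last time when $P\in\mathcal C$,
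$$3U\le\mathrm{val}\le J(P)\le R(P)+U+\Xi.$$
Hence $\mathrm{val}\le\frac32(R(P)+\Xi)$ and $\mathbb EU=O(L)$.

Next we reveal the trials lazily. Whenever Step 1 or 2 looks for a ticket, scan the violated, unexposed tickets in order, and *expose* them until one is live. Every previously exposed ticket is dead or used, so this selects the same ticket as the algorithm.

Each ticket is independent of the history before its exposure. Let $U'$ be the sum, over exposed tickets, of $\gamma^2$ times the ticket's success probability. Then $\mathbb EU'=\mathbb EU=O(L)$. By Markov's inequality, $\Xi$ and $U'$ are both $O(L)$ with probability at least $0.98$.

When a solution is recorded, all violated low tickets have been exposed, and so have all violated high tickets of that round. Let $\gamma_{\min}$ and $\gamma_{\max}$ be the extreme levels. By Lemma 2 and the choice of $C_0$,
$$\rho_i(Z)\le\|B\|^{1/2}\le\gamma_{\max},\qquad3\gamma_{\min}\|\nu\|_p\le1.$$
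If $\bar r_i/\nu_i\ge3\gamma_{\min}$, some level satisfies $3\gamma\le\bar r_i/\nu_i<6\gamma$. The tickets of $i$ at that level contribute at least
$$\mu_{i,\gamma}\gamma^2=(\nu_i\gamma/\Lambda)^p\ge(\bar r_i/6\Lambda)^p$$
to $U'$. The remaining coordinates of $\bar r$ have $\ell_p$ norm at most $1$. Thus $\|\bar r\|_p\le1+6\Lambda\,(U')^{1/p}=O(\alpha m)$. ∎

**Lemma 7.** *With probability at least $0.99$, the following hold after every Step 4 of the stopped run.*

*(a) $P\in\mathcal C$ and $|E|=O(kL^3)$.*

*(b) Every $Z\in\mathcal C$ with $R(Z)=O(L)$ satisfies $\sum_ig_i^{p-1}r_i(Z)=O(G^{p-1})$.*

*The constants do not depend on $C_3$.*

*Proof.* Put $w_i=(g_i/G)^{p-2}$ and $Q=\sum_iw_i\nu_i^2v_iv_i^\top$. Since $\|g\|_p\le G$, Hölder's inequality gives
$$\sum_iw_ir_i(P)^2\le1,\qquad\operatorname{tr}Q\le\|\nu\|_p^2=O(1/\lambda).$$
Within an epoch, the means of the trials for $i$ telescope to $\beta w_i\nu_i^2$.

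Apply Proposition 1 three times in each epoch, with $y=\ln(600d\Lambda^2)=O(L)$. In the three applications, a success for $i$ contributes the scalar $1$, the scalar $\rho_i(P)^2$ divided by its constant upper bound, and the matrix $v_iv_i^\top$. There are at most $\Lambda^2$ epochs, so with probability at least $0.99$ we always have
$$|E|\le2\beta\operatorname{tr}Q+y,\qquad\sum_{i\in E}\rho_i(P)^2\le2\beta+O(y)\le3\beta,\qquad\beta Q\preceq2\sum_{i\in E}v_iv_i^\top+2yI.$$
The first two inequalities prove (a).

For (b), let $Y=Y(Z)$, and let $Y_+$ be its spectral part with eigenvalues above $e^2\lambda$. Then $Y_+\preceq Y\preceq e^2\lambda I+Y_+$ and $\operatorname{tr}Y_+\le\mathrm{KL}(Y\|\lambda I)=O(L)$. Therefore
$$\sum_iw_ir_i(Z)^2=\operatorname{tr}(QY)\le e^2\lambda\operatorname{tr}Q+\frac2\beta\sum_{i\in E}\rho_i(Z)^2+\frac{2y}\beta\operatorname{tr}Y_+=O(1).$$
By Cauchy–Schwarz,
$$\sum_ig_i^{p-1}r_i(Z)\le\Big(\sum_ig_i^{p-2}r_i(Z)^2\Big)^{1/2}\|g\|_p^{p/2}=O(G^{p-1}).\qquad∎$$

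**Theorem 8.** *Let $2<p<\infty$ and $\alpha\ge1$, and let $T$ be a positive integer. There is a sampling algorithm that finds an $O(p^{3/2}\alpha)$-approximation in $O(TL^5)$ passes with*
$$O\Big(kL^6+\frac{k^{p/2}}{\alpha^p\,T^{(3p-2)/2}}\Big)$$
*samples. For $\ln n\le p\le\infty$, there is one that achieves the ratio $O\big(L^{3/2}(1+\sqrt k/T^{3/2})\big)$ in $O(TL^5)$ passes with $O(kL^6)$ samples. All constants are absolute.*

*Proof.* We may assume $\alpha,T\le k$, since the second term in the sample bound is at most $1$ once either reaches $k$. Assume the events of Lemmas 2, 6 and 7. We show that none of the three stopping conditions occurs. Lemma 7(a) excludes the first.

*The second condition.* Consider an epoch. Let $r^{(j)}$ be the residual vector of its $j$-th record, and let $g^{(j)}=r^{(1)}+\dots+r^{(j)}$. Suppose that $t$ is the first index with $\|g^{(t)}\|_p>G$.

For $a,b\ge0$ we have $(a+b)^{p-1}\le e\,a^{p-1}+(pb)^{p-1}$, as one sees by comparing $b$ with $a/(p-1)$. So, coordinatewise,
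$$(g^{(t)})^p\le p\sum_{j\le t}r^{(j)}(g^{(j)})^{p-1}\le ep\sum_{j\le t}r^{(j)}(g^{(j-1)})^{p-1}+p^p\,g^{(t)}\bar r^{\,p-1}.$$
Each record after the first satisfies the constraint added after the previous one. It also has $R(Z)\le\mathrm{val}=O(L)$. Sum over coordinates and apply Lemma 7(b) and Hölder's inequality:
$$\|g^{(t)}\|_p^p\le O(pm)\,G^{p-1}+p^p\|g^{(t)}\|_p\|\bar r\|_p^{p-1}.$$
Dividing by $\|g^{(t)}\|_p^p$ gives
$$1\le\frac{O(pm)}G+p\Big(\frac{p\|\bar r\|_p}G\Big)^{p-1}.$$
For large $C_3$, Lemma 6 makes the right side less than $\frac12+p\,4^{1-p}\le1$. This is a contradiction.

*The third condition.* A round without a record uses a high ticket, and so raises $\mathrm{val}$ by at least $3/m$. There are $O(Lm)$ such rounds. There are at most $1+\mathrm{val}/\eta=O(L^2)$ epochs, each with at most $m$ records. The total is $O(L^2m)=O(TL^5)$ rounds. This is below $\lfloor\Lambda^2\rfloor$ for large $C_1$, because $\Lambda^2\ge C_1L^2m$.

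Hence the algorithm returns a matrix $W$. By the triangle inequality,
$$\Big(\sum_i\|Wx_i\|^p\Big)^{1/p}\le\frac Gm=O(p\alpha)\cdot\mathrm{OPT}.\tag{2}$$

*Samples.* The pivot takes $O(kL)$ samples. Step 2 takes $O(Lm)=O(kL^4)$ in total, and Step 4 takes $O(kL^5)$ in total. Since $(3p-2)/2\ge p$, the expected size of the pool is at most
$$O(L)\,\frac{\|\nu\|_p^p\,m^{-(p-2)/2}}{\Lambda^p}\le O(L)\,\frac{O(L)^p\,k^{p/2}}{\alpha^p\,m^{(3p-2)/2}}\le\frac{k^{p/2}}{L\,\alpha^p\,T^{(3p-2)/2}}.$$
With probability at least $0.99$, the pool is at most $100$ times this bound.

*Removing the scaling assumption.* Originally $1\le\mathrm{OPT}\le n\Delta$. Run the algorithm in parallel for $O(L)$ guesses of $\mathrm{OPT}$ that are powers of two. Abort any run that exceeds the bounds above or whose set $\mathcal C$ becomes empty.

In one more pass, compute the left side of (2) for each returned $W$, to additive error $1$ in the original scale. This takes $O(L)$ bits per guess. Round the best $W$ by Lemma 5, which applies to every returned matrix because Lemmas 3 and 4 do not use the scaling assumption. By Markov's inequality, rounding loses a factor $O(\sqrt p)$ with probability at least $0.99$. The total failure probability is below $0.1$.

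For the last assertion, run the algorithm with exponent $L+2$ and $\alpha=1+\sqrt k/T^{3/2}$. The second term of the sample bound is then at most $T$. All $\ell_p$ norms on $\mathbb R^n$ with $p\ge\ln n$ agree within a factor $e$. ∎

## 5 A matching lower bound

### 5.1 Following a path through two permutations

Let $2048D$ divide $N$. Take vertex sets $U_0,U_1,U_2$ of size $N$, where $U_1$ is disjoint from the other two and $|U_0\cap U_2|=N-N/D$. The vertices of $U_0\setminus U_2$ are *sources*, and those of $U_2\setminus U_0$ are *sinks*. Fix a source $o$, and split the $N/D$ sinks into $2048$ equal classes.

Alice holds a uniformly random bijection $U_0\to U_1$. Bob holds an independent uniformly random bijection $U_1\to U_2$. Their edges form vertex-disjoint cycles and source-to-sink paths. The players must agree on the class of the sink reached from $o$.

By symmetry among the sources, the path from $o$ has at most $2D$ edges in expectation. Call it *short* if it has at most $40D$ edges. It is short with probability at least $0.95$.

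A *state* of a player is a pair $(\mathcal A,F)$, where $F$ is a set of *fixed* edges and $\mathcal A$ is a nonempty set of bijections containing $F$. Its potential is
$$\Phi(\mathcal A,F)=|F|+\log_2\frac{(N-|F|)!}{|\mathcal A|}\ \ge\ |F|.$$
The state is *dense* if every partial matching $F'$ of $j$ edges, vertex-disjoint from $F$, satisfies
$$\Pr_{\sigma\in\mathcal A}[F'\subseteq\sigma]\le2^j\,\frac{(N-|F|-j)!}{(N-|F|)!}.\tag{3}$$

**Lemma 9 (compare [6, 13]).** *Every state can be partitioned into dense states whose fixed edges include $F$. Passing to the part that contains a uniformly random element of $\mathcal A$ increases $\Phi$ by at most $2$ in expectation.*

*Proof.* Let $\mathcal A'$ be the set of elements not yet assigned to a part. Choose a maximal $F'$ whose probability in $\mathcal A'$ is at least the right side of (3). Such a set exists because the empty set qualifies. Make $(\{\sigma\in\mathcal A':F'\subseteq\sigma\},\,F\cup F')$ a part, and repeat.

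Each part is dense by maximality. Its potential is at most $\Phi(\mathcal A,F)+\log_2(|\mathcal A|/|\mathcal A'|)$. The expectation of the last term is at most $\int_0^1\log_2(1/z)\,dz<2$. ∎

**Lemma 10.** *There is a constant $c_0>0$ with the following property. If $D\log_2N\le c_0N$, then every protocol with at most $D/40$ messages and at most $c_0N$ bits in total finds the class with probability less than $1/2$.*

*Proof.* As usual, messages are prefix-free. By averaging, we may assume that the protocol is deterministic. After the players agree on their guess, append $40D$ messages in which they announce the edges of the path one by one. They send dummy messages if the path has already ended.

We maintain a dense state for each player, starting with all bijections and no fixed edges. After each message, restrict the speaker's set to the inputs consistent with that message. Then apply Lemma 9 and reveal the part containing the speaker's input. Conditioned on this history, the two inputs are independent and uniform in their sets.

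The restriction increases the expected potential by the conditional entropy of the message, which is at most its expected length. Let $F$ denote the fixed edges of both players. For small $c_0$, at the end we have
$$\mathbb E|F|\le c_0N+O(D\log N)\le N/100.$$
So $|F|\le N/10$ throughout, with probability at least $0.9$.

Say that a message *completes* the path if it is the first one after which the entire path lies in $F$. We claim the following. If $|F|\le N/10$ before a message, then for every set $Q$ of sinks determined by the history,
$$\Pr[\text{the message completes the path, and the path ends in }Q]\le4|Q|/N.\tag{4}$$

Only the speaker gains fixed edges. So, in this event, the path has $j\ge1$ currently unfixed edges, all belonging to the speaker. Two edges of the same player are never consecutive. The unfixed edges are therefore separated by $j-1$ maximal paths of $F$, each with at least one edge. These paths and the sink determine all $j$ edges. There are at most $|F|^{j-1}|Q|$ choices, and $j\le|F|+1$.

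By (3), each choice has probability at most $(2/(N-2|F|))^j\le(2.5/N)^j$. Summing over $j$ proves (4).

If $|F|\le N/10$, density forces every announced edge to be fixed. So if the path is also short, some message completes it. Apply (4) to the original messages with $Q$ the set of all sinks, and to the appended messages with $Q$ the guessed class. The probability of a correct guess is at most
$$0.05+0.1+\frac D{40}\cdot\frac4D+40D\cdot\frac4{2048D}<\frac12.\qquad∎$$

### 5.2 From paths to subspaces

**Theorem 11.** *There is a constant $c>0$ with the following property. Let $2<p\le\infty$, $n\ge8k$ and $q=\min\{p,\ln n\}$. Suppose that a $T$-pass algorithm finds an $\alpha$-approximation on inputs of $n$ points in $\mathbb R^{k+1}$ with $\Delta=2n^4$, where*
$$1\le\alpha\le\frac{c\sqrt k}{\sqrt q\;n^{1/p}\,T^{3/2-1/p}}.$$
*If it is a sampling algorithm, it needs $\Omega(n/\log n)$ samples. If it is a streaming algorithm, it needs $\Omega(n/T)$ bits.*

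*Proof.* Let $D=40(2T+2)$, and let $N$ be the largest multiple of $2048D$ that is at most $n/4$. The hypothesis implies $T\le c\sqrt k$. For small $c$, we therefore have $D\le k$, $N\ge n/8$ and $D\log_2N\le c_0N$.

*The instance.* Fix one of the $11$ bits of the class index. Call a sink *grounded* if this bit of its class is $1$. Using public coins, give each vertex $v$ an independent uniform vector $e_v\in\{\pm1/\sqrt k\}^k$. Put $\zeta=n^{-2}$. The input consists of the following points of $\mathbb R^k\times\mathbb R$:

1. $(e_v-e_w,0)$ for every edge $v\to w$;
2. $(e_o,-\zeta)$;
3. $(e_v,0)$ for every grounded sink $v$;
4. $(u/n,0)$ for every standard basis vector $u$ of $\mathbb R^k$, and $(0,\zeta/n)$.

Alice holds the points of her edges. Bob holds all the others, padded with zeros to a total of $n$. The points have norm at most $2$, and those of the fourth kind ensure $\mathrm{OPT}\ge n^{-4}$. After scaling by $n^4$, the input meets the promise on $\Delta$. We work in the unscaled coordinates.

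A $k$-dimensional subspace is a hyperplane. Its cost is the $\ell_p$ norm of the inner products of the points with its unit normal $(y,z)$. Assume that the path from $o$ is short.

*The path ends at a grounded sink.* Subtracting the points of the path's edges and of its sink from $(e_o,-\zeta)$ leaves $(0,-\zeta)$. This relation involves at most $42D$ points. If $|z|\ge1/2$, Hölder's inequality shows that the cost is at least
$$\theta=\tfrac12\,\zeta\,(42D)^{-(1-1/p)}.$$
Otherwise $\|y\|\ge1/2$, and the points of the fourth kind cost at least $1/(2n\sqrt k)\ge\theta$. So every hyperplane costs at least $\theta$.

*The path ends at a sink that is not grounded.* Let $y$ be the sum of $e_v$ over the vertices of the path. For every vertex $v$, write
$$\langle e_v,y\rangle=\mathbf 1[v\text{ is on the path}]+\xi_v.$$
Conditioned on $e_v$, the error $\xi_v$ is a sum of at most $41Dk$ independent terms $\pm1/k$. By Khintchine's inequality, $(\mathbb E|\xi_v|^q)^{1/q}\le\sqrt{41qD/k}$.

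Consider the normal vector $(y,1/\zeta)$, which has length at least $1/\zeta$. The endpoints of an edge are either both on the path or both off it. Thus every point of the first three kinds has inner product $\xi_v-\xi_w$ or $\xi_v$ with this vector. The points of the fourth kind contribute at most $(\|y\|+1)/n=O(\sqrt{D/k})$ to the norm.

We have $\|\cdot\|_p\le\|\cdot\|_q$ and $n^{1/q}\le e\,n^{1/p}$. By Markov's inequality, with probability at least $3/4$,
$$\mathrm{OPT}=O\big(\zeta\,n^{1/p}\sqrt{qD/k}\big).$$
For small $c$, this gives $\alpha\cdot\mathrm{OPT}<\theta/2$.

*The protocol.* The players simulate the $T$ passes with $2T$ messages, using public coins for the algorithm. Both then know the output. Each announces whether its cost on their own points is at least $\theta/2$.

If the sink is grounded, at least one player says yes. Otherwise both say no with probability at least $\frac34\cdot\frac23=\frac12$. Run ten independent copies for each of the $11$ bits, all in parallel. This uses $2T+2=D/40$ messages, and finds the class with probability at least $0.95-11\cdot2^{-10}>1/2$. By Lemma 10, the protocol sends $\Omega(n)$ bits.

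A streaming algorithm with $b$ bits gives a protocol with $O(T(b+1))$ bits, so $b=\Omega(n/T)$.

For a sampling algorithm, each list entry is sent only once. Given the public coins, an entry is described by $O(\log n)$ bits. With $s$ samples, the protocol sends $O(s\log n+T\log^2n)$ bits. Since $T\le c\sqrt n$, we get $s=\Omega(n/\log n)$. ∎

For an algorithm with $s\ge k$ samples, take $n=\Theta(s\log s)$ in Theorem 11. Together with Theorem 8, this gives the formula in the abstract, up to polylogarithmic factors in the ratio, the passes and the samples.

For $p=\infty$ and a streaming algorithm with $b$ bits, take $n=\Theta(k+Tb)$. The ratio must then be
$$\Omega\Big(\frac{\sqrt k}{T^{3/2}\sqrt{\log(k+Tb)}}\Big).$$
Thus any polynomial amount of memory is, up to logarithmic factors, no more useful than $k$ points.

If we delete the points of the fourth kind and fix $z=1/\zeta$, the same proof gives these lower bounds for $\ell_p$ regression [7] in $k$ variables.

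## 6 Conclusion

For $p>2$, making $T$ passes divides the number of samples needed for $\ell_p$ subspace approximation by about $T^{(3p-2)/2}$, until it reaches $k$. No sampling algorithm does better. Far fewer than $k$ passes suffice for a nearly linear sample, but polynomially many are necessary.

Two questions remain open. One is the corresponding trade-off for a $(1+\epsilon)$-approximation, which our rounding step does not provide. The other is the exact memory, in bits, of an arbitrary streaming algorithm for finite $p$.
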